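# ON THE GENERATIVE POWER OF LEARNABLE CLASSES OF MINIMAL CATEGORIAL GRAMMARS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several classes of minimal categorial grammars are known to be learnable from structures with no bound on lexical ambiguity. We prove that they have essentially the full power of context-free grammars. Every infinite context-free language has a least-valued grammar. Every context-free language, less finitely many strings, has a grammar which minimizes the number of types of all symbols at once. If sentences can be embedded in longer sentences, no string has to be removed. In that case any categorial grammar can be taught to the usual unification learner, up to weak equivalence, by changing finitely many examples.

**Keywords:** categorial grammar, minimal grammar, context-free language, unification, type raising, learning function.

## 1. Introduction

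The discovery procedures of (Buszkowski & Penn, 1990) compute categorial grammars which generate a given sample with few types. Kanazawa (1996, 1998) turned them into learning functions. He proved that the $k$-valued grammars are learnable from structures, and so are the least-valued and the least-cardinality grammars, for which no bound $k$ is given. Dziemidowicz-Gryz (n.d.) extended this to grammars minimal with respect to a family of linear preorderings.

These theorems guarantee success when the target is minimal, but they do not say which languages have minimal grammars. The condition is strong: no smaller grammar may generate even a *superset* of the structure language. For instance, the grammar $a\to t,\ t/x,\ x/t$ generates the strings of odd length. All its structures are also generated by $a\to t,\ t/t$, so the learners above converge to $a^+$. Every context-free language has a categorial grammar (Bar-Hillel, Gaifman & Shamir, 1960), but this grammar need not be minimal.

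We prove the analogue of that theorem for minimal grammars. Throughout, languages do not contain the empty string. We call $L$ *embeddable* if $uLw\subseteq L$ for some strings $u,w$, not both empty, as when *John says that* may precede any sentence. Over every finite alphabet the following hold.

1. Every context-free language, less finitely many strings, has a grammar which is simultaneously least-valued, of least cardinality, and minimal for every preordering that respects the numbers of types. Embeddable languages are generated exactly (theorem 6.2).
2. Every infinite context-free language is generated exactly by a least-valued grammar (theorem 6.3).
3. Every categorial grammar with an embeddable language is weakly equivalent to a least-valued grammar of least cardinality which keeps all but finitely many of its structures (theorem 7.1). Hence a finite change of the data makes the unification learner converge to the correct string language (theorem 7.2).

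The closest earlier result known to us is that of Sakakibara (1992): reversible context-free grammars are learnable from unlabelled derivation trees and generate all context-free languages. Those trees have arbitrary branching, including unary branching, and the learner does not minimize a lexicon. For classical categorial grammars, the $k$-valued languages form a strict hierarchy (Kanazawa, 1998), and rigid grammars generate a homomorphic encoding of every context-free language (Vishnikin & Okhotin, 2025). Here the strings are not encoded and the learner is not changed. We use type raising (Lambek, 1958). We also use the familiar device of spreading a code over a long block of symbols, found for example in (Crespi Reghizzi & San Pietro, 2012).

Sections 2, 3 and 4 contain the definitions and the known facts that we need. Section 5 gives the main construction, and sections 6 and 7 apply it. In section 8 we show that the finite exceptions, the types of higher order and the embeddability hypothesis cannot be dropped.

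## 2. Learnability Theory

We follow (Gold, 1967) and (Kanazawa, 1998). A *learning function* maps non-empty finite sequences of data to grammars. It *converges to* $G$ on an infinite sequence if its value is $G$ on all sufficiently long initial segments.

A class $\mathcal L$ of languages has *finite elasticity* if there are no infinite sequences of data $s_0,s_1,\dots$ and languages $L_0,L_1,\ldots\in\mathcal L$ with $s_i\notin L_i$ and $\{s_0,\dots,s_i\}\subseteq L_{i+1}$ for all $i$.

**Lemma 2.1.** (Kapur, 1991)
If $\mathcal L$ has finite elasticity, then every $L\in\mathcal L$ has a finite subset $D$ such that $D\subseteq L'\in\mathcal L$ implies $L\subseteq L'$.

## 3. Classical Categorial Grammars

*Types* are built from the primitive types, namely $t$ and the variables, by $/$ and $\backslash$. A *grammar* $G$ over a finite alphabet $\Sigma$ is a finite set of *entries* $(c,A)$, where the *head* $c$ is a letter and $A$ is a type.

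A *structure* is a letter, or $(X,Y)_1$ or $(X,Y)_2$ for structures $X,Y$. Its *yield* is its string of letters. A letter has the types which $G$ assigns to it. The structure $(X,Y)_1$ has type $B$ if $X$ has type $B/A$ and $Y$ has type $A$. The structure $(X,Y)_2$ has type $B$ if $X$ has type $A$ and $Y$ has type $A\backslash B$. The set of structures of type $t$ is $FL(G)$, and the set of their yields is $L(G)$. If $\sigma(G)\subseteq G'$ for a substitution $\sigma$, then $FL(G)\subseteq FL(G')$.

Let $v_c(G)$ be the number of entries with head $c$, and let $v(G)=(v_c(G))_{c\in\Sigma}$. Vectors are compared componentwise. The *value* of $G$ is $\max_c v_c(G)$, and $G$ is *$k$-valued* if its value is at most $k$.

**Proposition 3.1.** (Kanazawa, 1998)
For fixed $\Sigma$ and $k$, the structure languages of $k$-valued grammars have finite elasticity.

It is convenient to display all the arguments of a head at once. Every structure has a unique form
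$$X=c[d_1Y_1,\dots,d_kY_k],\qquad k\ge0,\quad d_i\in\{\ell,r\}.$$
This means that the letter $c$ is applied to $Y_1,\dots,Y_k$ in turn, with $Y_i$ on the left if $d_i=\ell$ and on the right if $d_i=r$. The *signature* of $X$ is the word $sg(X)=cd_1\dots d_k$. The *height* of $X$ is $0$ if $k=0$. Otherwise it is one more than the greatest height of the $Y_i$.

For types we put
$$\langle\,\rangle B=B,\qquad \langle rA,\dots\rangle B=(\langle\dots\rangle B)/A,\qquad \langle \ell A,\dots\rangle B=A\backslash(\langle\dots\rangle B).$$
Every type has a unique form $A=\langle d_1A_1,\dots,d_kA_k\rangle B$ with $B$ primitive. Its *frame* is $fr(A)=d_1\dots d_k$, its *arity* is $k$, and its *arguments* are $A_1,\dots,A_k$. Its *tails* are the types $\langle d_{i+1}A_{i+1},\dots,d_kA_k\rangle B$ for $0\le i\le k$. We use the same words for an entry $(c,A)$, and call $c\,fr(A)$ its *signature*. Induction on $k$ gives the following lemma.

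**Lemma 3.2.**
The structure $X=c[d_1Y_1,\dots,d_kY_k]$ has type $B$ in $G$ if and only if $G$ has an entry $(c,\langle d_1A_1,\dots,d_kA_k\rangle B)$ such that each $Y_i$ has type $A_i$. This entry has signature $sg(X)\,fr(B)$.

A *rule system* $H$ is a finite set of rules
$$P\to c[d_1P_1,\dots,d_kP_k],$$
where the $P_i$ are variables and $P$ is a variable or $t$. We identify this rule with the entry $(c,\langle d_1P_1,\dots,d_kP_k\rangle P)$, and say that $P$ *derives* the structures of type $P$ and their yields. In a *derivation tree* of $H$ each node is labelled by a rule and has one child for each argument. Two distinct rules are *rivals* if they have the same left side and the same signature.

## 4. Unification and minimal grammars

A grammar $G'$ is a *cover* of $G$ if $FL(G)\subseteq FL(G')$. As in (Kanazawa, 1998), $G$ is

- *least-valued* if no cover has a smaller value,
- *of least cardinality* if no cover has fewer entries,
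- *minimal* if no cover $G'$ satisfies $v(G')\le v(G)$ and $v(G')\ne v(G)$.

As in (Dziemidowicz-Gryz, n.d.), $G$ is *minimal with respect to* a preordering $\preceq$ if no cover $G'$ satisfies $G'\prec G$. That paper considers two examples. The preordering $\preceq_1$ compares numbers of entries and breaks ties by the lexicographic order of the vectors $v(G)$. The preordering $\preceq_2$ compares the numbers of entries of grammars with the same domain.

We need two stronger notions. A grammar $G$ is

- *tight* if every cover $G'$ satisfies $v(G')=v(G)$ or $|G'|>|G|$,
- *absolutely minimal* if every cover $G'$ satisfies $v(G')\ge v(G)$.

A tight grammar is minimal, of least cardinality, and minimal with respect to $\preceq_1$ and $\preceq_2$. An absolutely minimal grammar is tight and least-valued. It is also minimal with respect to every preordering which *respects the numbers of types*, in the sense that $v(G)\le v(G')$ excludes $G'\prec G$.

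Let $D$ be a finite set of structures. Its general form $GF(D)$ is obtained by giving type $t$ to the members of $D$, giving distinct variables to all occurrences of arguments, and computing the types of the functors. We have $D\subseteq FL(G)$ if and only if $\sigma(GF(D))\subseteq G$ for some $\sigma$ (Buszkowski & Penn, 1990). Let $R_D$ consist of the pairs of types which $GF(D)$ assigns to a common letter. An *optimal unifier* is a most general unifier of a maximal unifiable subset of $R_D$. The set $OG(D)$ consists of the grammars $\tau(GF(D))$, with one optimal unifier $\tau$ for each such subset.

We recall the learning function of (Dziemidowicz-Gryz, n.d.) for $\preceq_1$, which we denote by $\varphi$. Let $MG(D)$ be the set of $\preceq_1$-least members of $OG(D)$. The function $\varphi$ keeps its hypothesis as long as that hypothesis generates the new datum. At the first step, and whenever the hypothesis fails, it computes $MG(D)$ for the set $D$ of all data seen. It then chooses a member whose structure language is minimal under inclusion.

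**Lemma 4.1.**
If $D\subseteq FL(G)$ is finite, there is $G''\in OG(D)$ with $v(G'')\le v(G)$, such that $v(G'')=v(G)$ implies $FL(G'')\subseteq FL(G)$.

*Proof.* Take $\sigma$ with $\sigma(GF(D))\subseteq G$, and let $R$ be the set of pairs in $R_D$ which $\sigma$ unifies. Extend $R$ to a maximal unifiable $R'\subseteq R_D$, with optimal unifier $\tau$. Put $G''=\tau(GF(D))$. Among the types of $c$ in $GF(D)$, there are $v_c(G'')$ classes of $R'$ and at most $v_c(G)$ classes of $R$. So $v(G'')\le v(G)$. In the case of equality $R'=R$. Then $\sigma=\gamma\circ\tau$ for some $\gamma$, and $\gamma(G'')\subseteq G$. $\square$

**Lemma 4.2.**
Let $G$ be tight. There is a finite $D\subseteq FL(G)$ such that, on every sequence of elements of $FL(G)$ which includes all of $D$, the function $\varphi$ converges to a grammar with structure language $FL(G)$.

*Proof.* Let $k=|G|$. By lemma 2.1 and proposition 3.1, there is a finite $D\subseteq FL(G)$ such that every $k$-valued grammar generating all of $D$ is a cover of $G$.

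Let $G'$ be a hypothesis held after $D$ has appeared. It was chosen from $MG(E)$ for some finite $E\subseteq FL(G)$. Take $G''\in OG(E)$ from lemma 4.1. Then $|G'|\le|G''|\le k$. Since $G'$ generates all the data seen, it is a cover of $G$.

Tightness gives $v(G')=v(G)$, and hence $v(G'')=v(G)$. Thus $G''\in MG(E)$ and $FL(G'')\subseteq FL(G)\subseteq FL(G')$. By the choice of $G'$ these languages are equal, so $G'$ is never abandoned. $\square$

## 5. Raising the types of a rule system

A cover can save entries by identifying variables. To prevent this we replace each variable $P$ by a raised type $N_P$, which takes the rest of a sentence as its arguments. Different variables receive types of different arities. We then add many entries which produce $N_P$. A cover that does not reproduce the frame of $N_P$ will have to duplicate all these entries, and this costs more than it can save.

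An *interpretation* of a rule system $H$ in a language $L$ assigns a set $K(P)\subseteq\Sigma^+$ to each variable, with $K(t)=L$. It must be closed under the rules: substituting strings of $K(P_i)$ for the $P_i$ in the right side of a rule of $P$ gives a string of $K(P)$. The set $K(P)$ may contain strings which $P$ does not derive.

A *context* of $P$ is a pair of strings $(u,w)$ with $uK(P)w\subseteq L$. An interpreted system is *open* if every variable derives some structure and has infinitely many contexts.

A variable $P$ is *large* if $K(P)$ is infinite, and *small* otherwise. A letter $c$ is *central* for $P$ if for every $j$ there is $ucw\in K(P)$ with $|u|,|w|\ge j$. By considering middle letters, we see that $P$ is large if and only if some letter is central for it.

Fix an open system $H$, interpreted in $L$. Let $n$ bound the arities of its rules.

For $j>n$ define the *code* $\kappa_j=(\ell r)^j\ell\ell$. No code is a prefix of another. A signature is *coded* if it begins with $c\kappa_j$ for some $c$ and $j$. It is *ordinary* if it consists of a letter, at most $n$ directions, and a word in $\ell^*r^*$. An ordinary signature has at most $n$ occurrences of $r\ell$, so it is not coded.

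If $|u|,|w|\ge j+2$, there is a structure with yield $ucw$ whose head is the displayed $c$, whose arguments are single letters, and whose signature lies in $c\kappa_j\ell^*r^*$. We call it *$j$-coded*. Every string of length at least $2j+5$ carries a $j$-coded structure.

Step 1 below defines a type $B_b$ for certain letters $b$. For a structure $W=c[d_1b_1,\dots,d_kb_k]$ whose arguments are letters, put
$$e(W,A)=(c,\langle d_1B_{b_1},\dots,d_kB_{b_k}\rangle A).$$
To make a string into a *block*, we choose a new variable $z$, an unused code $\kappa_j$ and a $j$-coded structure $W$ on the string, and we add the *block entry* $e(W,z)$.

Suppose that $u=p_k\dots p_1$ and $w=q_1\dots q_{k'}$ are divided into letters and blocks. The *raised type* of this division is
$$\langle \ell\hat p_1,\dots,\ell\hat p_k,\ r\hat q_1,\dots,r\hat q_{k'}\rangle t,$$
where $\hat p=B_p$ if $p$ is a letter, and $\hat p$ is the variable of $p$ if $p$ is a block.

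**Construction RAISE**

*Input:* an open system $H$, interpreted in $L$.
*Output:* a grammar $G$.

1. *Letter entries.* Put $J=n+2(n+1)|\Sigma|$ and $m=(n+1)(2J+5)$. Let $\Sigma'$ be the set of letters occurring in strings of $L$ longer than $2m$. For $b\in\Sigma'$ choose such a string $ubw$ with $\delta(b)=\min(|u|,|w|)$ as small as possible.

   Divide each side $u,w$ of length at least $m$ into $n+1$ blocks, using codes $\kappa_j$ with $j\le J$. There is at least one such side. Divide a side shorter than $m$ into letters. Let $B_b$ be the raised type of this division, and add the entry $(b,B_b)$.

   A letter $a$ on a side shorter than $m$ has $\delta(a)<\delta(b)$, so the definition is well founded. The arity of $B_b$ exceeds $n$.

2. *Names.* For each variable $P$ in turn, choose a context $(u,w)$ with $|uw|>2m$. Make one factor of $u$ or $w$ into a block, and divide the rest into letters. The *name* $N_P$ is the raised type of this division. Take the context so long that the arity $n_P$ of $N_P$ exceeds by more than $n$ the arities of all $B_b$ and of all earlier names.

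   Put $N_t=t$ and $n_t=0$. The intervals $I_P=[n_P,n_P+n]$, including $I_t$, are pairwise disjoint. None contains the arity of a type $B_b$.

3. *Rule entries.* For each rule $\pi:P\to c[d_1P_1,\dots,d_kP_k]$ add
$$e_\pi=(c,\langle d_1N_{P_1},\dots,d_kN_{P_k}\rangle N_P).$$
Its arity lies in $I_P$. Distinct rules give distinct entries.

4. *Witness entries.* For each variable $P$ and each letter $c$ central for $P$, do the following $|H|+1$ times. Choose an unused code $\kappa_j$ and a $j$-coded structure $W$ with head $c$ and yield in $K(P)$. Add $e(W,N_P)$. We call $W$ a *witness* of $(P,c)$, and also of $P$.

5. *Padding entries (optional).* Do the following any finite number of times. Choose a letter $c$ occurring in infinitely many strings of $L$. Choose $ucw\in L$ such that $|uw|$ exceeds $2m$ and exceeds by more than $n$ all arities used so far. Add $(c,A)$, where $A$ is the raised type of the division of $u$ and $w$ into letters.

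All the strings used are factors of strings of $L$ longer than $2m$, so every type $B_b$ that is needed has been defined. Block and witness entries have coded signatures, with pairwise distinct codes. All other entries have ordinary signatures.

**Lemma 5.1.**
$FL(H)\subseteq FL(G)$ and $L(G)\subseteq L$.

*Proof.* The substitution $P\mapsto N_P$ maps $H$ into $G$. This gives the first inclusion.

Every argument of an entry of $G$ is a block variable, a type $B_b$, or the name of a variable. We prove the following by induction on a structure $X$:

(a) if $X$ has a block variable as its type, its yield is that block;

(b) if $X$ has type $B_b$, then $X=b$;

(c) if $X$ has type $N_P$ for a variable $P$, its yield is in $K(P)$;

(d) if $X$ has type $t$, its yield is in $L$.

By lemma 3.2, the type in question is a tail of the entry used at the head of $X$. The induction hypothesis applies to the arguments of $X$.

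A block variable is a tail only of its own block entry. This gives (a).

Each type $B_b$, and each name of a variable, has among its arguments a block variable created for it alone. If this variable belongs to $B_b$, it is an argument only of the entry $(b,B_b)$. If it belongs to $N_P$, it is an argument only of the rule and witness entries made for $P$. Moreover, an entry has at most one tail of each arity. This gives (b). It also shows that in case (c), $X$ is either a witness of $P$, or the right side of a rule of $P$ filled with structures of types $N_{P_i}$. In both cases the yield is in $K(P)$.

In case (d), an entry other than a block entry is applied to all its arguments. For a letter or padding entry, the yield is the string of $L$ chosen for it. For a rule of $t$, the yield is in $K(t)=L$. For a rule or witness entry of a variable $P$, the yield is in $uK(P)w$, where $(u,w)$ is the context chosen in step 2. $\square$

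Every argument of an entry of $G$ is the type of some structure. So any entry other than a block entry can be applied to structures for all its arguments. The result is a member of $FL(G)$ with the signature of that entry. The coded structure of each block occurs as an argument in some such member.

Now fix a cover $G'$ of $G$. By the last paragraph and lemma 3.2, for each entry $e$ of $G$ that is not a rule entry we can choose $\psi(e)\in G'$ as follows. If $e$ is a block entry $e(W,z)$, the signature of $\psi(e)$ begins with $sg(W)$. Otherwise $\psi(e)$ has the same signature as $e$. These entries $\psi(e)$ are pairwise distinct, since their codes, heads or arities differ.

A $j$-coded witness with head $c$ is *pinned* if $G'$ has exactly one entry whose signature begins with $c\kappa_j$. A pair $(P,c)$, with $c$ central for $P$, is *lost* if none of its witnesses is pinned.

**Lemma 5.2.**
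If $(P,c)$ is lost, then $v_c(G')>v_c(G)$ and $|G'|>|G|$.

*Proof.* The map $\psi$ is injective, preserves heads, and is defined on all but $|H|$ entries of $G$. Each of the $|H|+1$ witnesses of $(P,c)$ supplies a further entry of $G'$, with head $c$ and with the code of that witness. These further entries are distinct and lie outside the image of $\psi$. $\square$

**Lemma 5.3.**
The map $\psi$ extends to all of $G$ so that, for each rule $\pi:P\to c[d_1P_1,\dots,d_kP_k]$:

(i) $\psi(e_\pi)$ has the signature of $e_\pi$;

(ii) if $P_i$ has a pinned witness, the $i$-th argument of $\psi(e_\pi)$ has frame $fr(N_{P_i})$;

(iii) otherwise, that argument is a type in $G'$ of some structure derived from $P_i$ in $H$.

Moreover:

(iv) if $\psi(e)$ has an ordinary signature and its arity lies in $I_P$, then $e$ is the entry of a rule of $P$;

(v) if $e\neq e'$ and $\psi(e)=\psi(e')$, then $e$ and $e'$ are the entries of rival rules.

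*Proof.* Let $W$ be a pinned witness of a variable $Q$, and let $W$ have type $B$ in $G'$. The entry responsible has signature $sg(W)fr(B)$, which begins with the head and the code of $W$. So this entry is $\psi(e(W,N_Q))$, whose signature is $sg(W)fr(N_Q)$. Hence $fr(B)=fr(N_Q)$.

Given $\pi$, let $Y_i$ be a pinned witness of $P_i$ if there is one. Otherwise let $Y_i$ be a structure derived from $P_i$ in $H$. Apply $e_\pi$ to $Y_1,\dots,Y_k$, and then to structures for the arguments of $N_P$. The result is in $FL(G)$, hence in $FL(G')$. Let $\psi(e_\pi)$ be an entry of $G'$ that gives it type $t$, as in lemma 3.2. Then (i), (ii) and (iii) hold.

The images of block and witness entries are coded. The arities of letter and padding entries lie outside the intervals $I_P$, and these intervals are disjoint. This gives (iv). Together with (i) and the injectivity already noted, it gives (v). $\square$

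**Proposition 5.4.**

(i) Suppose that any two rivals have, at some argument position, two distinct variables for both of which their common head is central. Then $G$ is absolutely minimal.

(ii) Suppose that any two rivals have, at some argument position, two distinct large variables. Then $G$ is tight.

*Proof.* Let $G'$ be a cover. Distinct variables have names with distinct frames. So by lemma 5.3(ii), $\psi$ separates the entries of two rules which have, at the same position, distinct variables with pinned witnesses.

For (i), fix a letter $c$. If some pair $(P,c)$ is lost, then $v_c(G')>v_c(G)$ by lemma 5.2. Otherwise $\psi$ separates all rivals with head $c$. By lemma 5.3(v) it is then injective on the entries with head $c$, and $v_c(G')\ge v_c(G)$.

For (ii), if some pair is lost, then $|G'|>|G|$. Otherwise every large variable has a pinned witness. Then $\psi$ is injective and $v(G')\ge v(G)$. $\square$

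## 6. Minimal grammars for context-free languages

We use two operations on rule systems.

The first is *unfolding*. Let $H$ be open and $\theta\ge1$. A *piece* is the part of depth at most $\theta$ of a derivation tree of $H$, from $t$ or from a variable. The root has depth $0$. There are finitely many pieces.

The system $H^\theta$ has a variable $(\iota,\nu)$ for each piece $\iota$ and each node $\nu$ of $\iota$ other than the root. If the label of $\nu$ is $P\to c[d_1P_1,\dots,d_kP_k]$, we put $K(\iota,\nu)=K(P)$. For any node with this label, of depth less than $\theta$ and with children $\nu_1,\dots,\nu_k$, we write
$$rhs(\iota,\nu)=c[d_1(\iota,\nu_1),\dots,d_k(\iota,\nu_k)].$$
The rules of $H^\theta$ are:

(U1) $t\to rhs(\iota,\mathrm{root})$, if the root of $\iota$ is labelled by a rule of $t$ and $\iota$ has a node of depth $\theta$;

(U2) $(\iota,\nu)\to rhs(\iota,\nu)$, if the depth of $\nu$ is positive and less than $\theta$;

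(U3) $(\iota,\nu)\to rhs(\iota',\mathrm{root})$, if $\nu$ has depth $\theta$ and the root of the piece $\iota'$ has the same label as $\nu$.

**Lemma 6.1.**
The system $H^\theta$ is open, and $FL(H^\theta)$ consists of the members of $FL(H)$ of height at least $\theta$. Two rivals in $H^\theta$ are both of kind (U1) or both of kind (U3). Their right sides come from distinct pieces, so they have distinct variables at every position. In case (U3) these pieces have the same root label.

*Proof.* Replacing each $(\iota,\nu)$ by the left side of its label turns derivations of $H^\theta$ into derivations of $H$. Conversely, cutting a derivation tree of $H$ at depths $\theta,2\theta,\dots$ divides it into pieces which are joined by the rules (U3). So every variable derives a structure, and $t$ derives exactly the stated structures. The contexts of $(\iota,\nu)$ are those of the left side of its label. Finally, a variable with a rule of kind (U2) has no other rule, and the remaining claims follow from the form of the rules. $\square$

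The second operation restores finitely many strings. Let $uLw\subseteq L$ with $uw$ non-empty, and let $F\subseteq L$ be finite. For each non-empty proper prefix $x$ of a string of $F$, take a new variable $Q_x$ with $K(Q_x)=\{s\in\Sigma^+:xs\in L\}$. Put $Q_\varepsilon=t$. The *prefix rules* for $F$ are
$$Q_x\to b\quad\text{if }xb\in F,\qquad\qquad Q_x\to b[rQ_{xb}]\quad\text{if }xb\text{ is a proper prefix of a string of }F.$$
They derive exactly $F$ from $t$, and no two of them are rivals. Each variable $Q_x$ has the contexts $(u^ix,w^i)$ for $i\ge0$. So adding the prefix rules to an open system gives an open system.

**Theorem 6.2.**
For every context-free language $L\subseteq\Sigma^+$ there is an absolutely minimal grammar $G$ such that $L(G)\subseteq L$ and $L\setminus L(G)$ is finite. If $L$ is embeddable, one can have $L(G)=L$.

*Proof.* If $L$ is finite, take the empty grammar; a finite embeddable language is empty. So let $L$ be infinite.

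By the operator normal form theorem (Harrison, 1978), $L$ has a context-free grammar $\Gamma$ in which no right side contains two adjacent nonterminals. The usual removal of empty rules, chain rules and useless symbols preserves this property, so we assume that there are none. Then no sentential form contains two adjacent nonterminals. Let $\Gamma$ have $k$ nonterminals and start symbol $S$.

Call a derivation tree of $\Gamma$, with root $X$, *tall* if it has a nonterminal at depth $k+2$. On the path to that node, some nonterminal $Y$ occurs twice at depths between $2$ and $k+2$. Cut the whole tree at the depth of the lower occurrence. We obtain $X\Rightarrow^*\alpha$, where $\alpha$ has a factor $xYy$ such that $Y\Rightarrow^+xYy$ and $xy$ is non-empty. The cut has depth at least $3$, and each step on the path adds a symbol, so $|\alpha|\ge4$.

A symbol of $xy$ adjacent to the displayed $Y$ is a letter $c$. Since $Y\Rightarrow^*x^iYy^i$ for all $i$, the nonterminal $Y$ generates strings with arbitrarily many occurrences of $c$.

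We define a rule system $H_0$. Its variables are the nonterminals $X$, with $K(X)$ the language of $X$ in $\Gamma$, and new variables $q_b$ for $b\in\Sigma$, with $K(q_b)=\{b\}$. In the following rules, each letter $b$ other than the head is represented by the argument $q_b$.

- For each letter $b$ there is the rule $q_b\to b$.
- For each yield $s$ of a tree with root $X$ that is not tall, there is a *short rule* $X\to s$, whose head is the first letter of $s$.
- For each cut as above there is a *long rule* $X\to\alpha$ with head $c$. Its first argument is $Y$. Then come the remaining symbols on the same side of $c$, and then those on the other side.
- For each long rule $S\to\alpha$ there is also a long rule $t\to\alpha$.

There are finitely many rules. In a long rule the head is central for the first argument, the arity is at least $3$, and the frame lies in $\ell^*r^*\cup r^*\ell^*$.

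By induction on the trees of $\Gamma$, each $X$ derives exactly $K(X)$. Hence $L(H_0)\subseteq L$, and $F=L\setminus L(H_0)$ is finite. Delete the variables that are not reachable from $t$.

The system $H_0$ is open. Indeed, given a rule $t\to\alpha$, replacing its first argument $Y$ by $x^iYy^i$ gives arbitrarily long sentential forms which retain all symbols of $\alpha$. So each argument of this rule has infinitely many contexts. This property passes from a variable to the arguments of its rules.

Let $H=H_0^1$. The arguments of a short rule are variables $q_b$, which have one rule each. So distinct pieces can have the same root label only if that label is a long rule. By lemma 6.1, any two rivals in $H$ come from long rules and have distinct first arguments. Their head is central for both of these arguments.

Apply RAISE to $H$. The resulting grammar $G$ is absolutely minimal by proposition 5.4(i), and $L\setminus F\subseteq L(G)\subseteq L$ by lemmas 5.1 and 6.1.

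If $L$ is embeddable, first add to $H$ the prefix rules for $F$. They have arity at most $1$, while the other rules of $t$ have arity at least $3$. So no new rivals arise, and we obtain $L(G)=L$. $\square$

**Theorem 6.3.**
Every infinite context-free language $L\subseteq\Sigma^+$ is generated by a least-valued grammar.

*Proof.* Take $H=H_0^1$ and $F$ from the last proof, and let $c$ be the head of a rule of $t$. The letter $c$ occurs in infinitely many strings of $L$.

Add a variable $q$ with $K(q)=\{c\}$ and the rule $q\to c$. For each $c^i\in F$, add a rule of $t$ with head $c$ and $i-1$ arguments $q$, whose frame is a prefix of $r\ell rrr\dots$ Such a frame is shorter than $3$ or lies outside $\ell^*r^*\cup r^*\ell^*$. So the system remains open and has no new rivals.

Apply RAISE, with so many padding entries for $c$ that
$$v_c(G)\ge v_b(G)+|F|+1\quad\text{for all }b\ne c.$$
The grammar $G$ is absolutely minimal. Each string of $L\setminus L(G)$ belongs to $F$ and contains a letter other than $c$.

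For each $b\neq c$ add an entry $(b,x_b)$, where $x_b$ is a new variable. For each missing string choose an occurrence of a letter $a\ne c$. Add an entry with head $a$ and result $t$ whose arguments represent the other letters of the string, with $B_c$ for $c$ and $x_b$ for $b\ne c$. Call the new grammar $G^+$.

Only $b$ has type $x_b$. The new entries have no block variables as arguments, so no type $B_b$ and no name of a variable is a tail of one of them. The induction of lemma 5.1 therefore applies to $G^+$, and $L(G^+)=L$.

The value of $G^+$ is $v_c(G)$. Every cover of $G^+$ is a cover of $G$, so it assigns at least $v_c(G)$ types to $c$. $\square$

## 7. Minimal grammars preserving given structures

In section 6 we were free to choose the structures. We now show that, for an embeddable language, almost all structures of any given grammar can be kept.

**Theorem 7.1.**
Let $G_0$ be a grammar whose language $L$ is non-empty and embeddable. There is a tight and least-valued grammar $G$ such that $L(G)=L$ and $FL(G_0)\setminus FL(G)$ is finite. If every argument of an entry of $G_0$ is the type of infinitely many structures, one can have $FL(G_0)\subseteq FL(G)$.

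*Proof.* Take a variable $p_A$ for each argument $A$ of an entry of $G_0$. Consider every way of writing an entry as $(c,\langle d_1A_1,\dots,d_kA_k\rangle B)$, with $B$ not necessarily primitive. Give the right side $c[d_1p_{A_1},\dots,d_kp_{A_k}]$ to $p_B$ if this variable exists, and to $t$ if $B=t$. Delete the variables and rules that occur in no derivation from $t$.

By lemma 3.2, the resulting system $H_0$ satisfies $FL(H_0)=FL(G_0)$. Interpret each variable by the strings it derives. Each variable has a context, so by embeddability it has infinitely many. Thus $H_0$ is open.

Under the additional hypothesis all variables are large, and RAISE applied to $H_0$ gives a tight grammar by proposition 5.4(ii). Its value is dealt with at the end of the proof.

*The general case.* We first arrange that each small variable has exactly one rule. Small variables derive finitely many structures, and the arguments of their rules are small. For each structure $U=c[d_1U_1,\dots,d_kU_k]$ derived from a small variable, introduce a variable $q_U$ with the single rule $q_U\to c[d_1q_{U_1},\dots,d_kq_{U_k}]$. In the rules of $t$ and of the large variables, replace each old small variable in all possible ways by a $q_U$ with $U$ derived from it. Then discard the old small variables. The new system, again called $H_0$ and interpreted by the derived strings, is open and has the same structure language.

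Choose $h\ge1$ greater than the heights of all structures derived from small variables. Let $H$ consist of $H_0^{2h}$ and the prefix rules for the finite set $L\setminus L(H_0^{2h})$. Let $G$ be obtained from $H$ by RAISE. By lemmas 5.1 and 6.1, $L(G)=L$, and $FL(G)$ contains all members of $FL(G_0)$ of height at least $2h$. Only finitely many members have smaller height.

We show that $G$ is tight. Let $G'$ be a cover. By lemma 5.2 we may assume that no pair is lost. Then the variables with pinned witnesses are exactly the large ones. Say that two distinct rules *collide* if $\psi$ identifies their entries. By lemma 5.3, colliding rules are rivals, and they cannot have distinct large variables at the same position.

Rules of kind (U3) do not collide. Two such rivals come from distinct pieces with the same root label. That label has a large argument, since otherwise the derivation below it would be unique.

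Prefix rules do not collide with any rule. The only possible rivals are $t\to c[rQ_c]$ and a rule $t\to c[rP]$ of kind (U1). Here $P$ derives a structure of height at least $2h-1\ge h$, so it is large. Since $K(P)\subseteq K(Q_c)$, the variable $Q_c$ is large too.

Thus only rules of kind (U1) can collide. We show that each of them costs the cover an extra entry.

*Claim.* If the rule (U1) of a piece $\iota$ collides with another rule, then $G'$ has an entry outside the image of $\psi$ whose arity lies in $I_P$ for some variable $P$ of the form $(\iota,\nu)$.

Choose a path $\mathrm{root},\nu_1,\dots,\nu_{2h}$ in $\iota$, and put $P_j=(\iota,\nu_j)$. For $j\le h$, the variable $P_j$ derives a structure of height at least $h$, so it is large. It has exactly one rule, and $P_{j+1}$ is an argument of that rule.

Consider the position of $P_1$ in the rule (U1) of $\iota$. The other colliding rule comes from a different piece, so it has a small variable at this position. By lemma 5.3(ii) and (iii), some structure derived from that small variable has, in $G'$, a type with frame $fr(N_{P_1})$. This structure has height at most $h-1$.

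Hence there is a greatest $j\in\{1,\dots,h\}$ with the following property: some structure $U$ of height at most $h-j$, derived from a variable of $H$, has in $G'$ a type with frame $fr(N_{P_j})$. Let $e'\in G'$ be the entry that gives $U$ this type. Its signature $sg(U)fr(N_{P_j})$ is ordinary, and its arity lies in $I_{P_j}$.

Suppose that $e'=\psi(e)$. By lemma 5.3(iv), $e$ is the entry of the unique rule of $P_j$. By lemma 5.3(i), $U$ has the signature of this rule. So $U$ has an argument $U'$ at the position of $P_{j+1}$. The height of $U'$ is at most $h-j-1$, whence $j+1\le h$ and $P_{j+1}$ is large. The corresponding argument of $e'$ is a type of $U'$, and by lemma 5.3(ii) its frame is $fr(N_{P_{j+1}})$. This contradicts the choice of $j$. So $e'$ is outside the image of $\psi$, and the claim is proved.

Let $s$ be the number of rules that take part in collisions. If $s=0$, then $\psi$ is injective and $v(G')\ge v(G)$. If $s>0$, the image of $\psi$ has at least $|G|-s+1$ elements. The claim supplies $s$ further entries. They are distinct, because distinct pieces have disjoint sets of variables and the intervals $I_P$ are disjoint. So $|G'|>|G|$. Thus $G$ is tight.

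*The value.* In both cases the proof of tightness holds for any choice of padding entries. Every head of an entry of $G$ occurs in a string of $L$, and by embeddability in infinitely many. So we can choose the padding to make all these letters have the same number of types. A cover of smaller value, restricted to these letters, would be a cover with fewer entries. Hence $G$ is least-valued. $\square$

Both hypotheses of the theorem hold, for example, if $t$ and each argument type $A$ of $G_0$ is the type of some structure and has a conjunction of type $(A\backslash A)/A$.

**Theorem 7.2.**
Let $G_0$ be a grammar whose language is non-empty and embeddable. There are a finite set $E\subseteq FL(G_0)$ and a finite set $D$ of structures with yields in $L(G_0)$ such that, on every enumeration of
$$(FL(G_0)\setminus E)\cup D,$$
the function $\varphi$ converges to a grammar whose string language is exactly $L(G_0)$ and which generates all the structures enumerated. If every argument of an entry of $G_0$ is the type of infinitely many structures, one can take $E=\emptyset$.

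*Proof.* Take $G$ from theorem 7.1, put $E=FL(G_0)\setminus FL(G)$, and take $D$ from lemma 4.2. $\square$

The sets $D$ and $E$ depend on $G_0$, but the learner does not. We make no claim that these sets are small.

**Example 1**

Let $G_0$ be the grammar $a\to t,\ t/x,\ x/t$ from the introduction. Here a single name suffices. Replacing $x$ by the raised type $t\backslash t$ gives
$$G:\quad a\to t,\quad t/(t\backslash t),\quad (t\backslash t)/t.$$
We have $FL(G_0)\subseteq FL(G)$. In $G$, structures of type $t$ have yields of odd length, and structures of type $t\backslash t$ have yields of even length. So $L(G)=L(G_0)$. The structures
$$a,\qquad (a,(a,a)_1)_1,\qquad (a,(a,a)_1)_2$$
belong to $FL(G)$ and have signatures $a$, $ar$ and $ar\ell$. By lemma 3.2 every cover has at least three entries, so $G$ is absolutely minimal.

## 8. Limits of the results

The finite exceptions in theorem 6.2 cannot be avoided, even for infinite languages. Nor can the word "infinite" be removed from theorem 6.3.

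**Proposition 8.1.**
No minimal grammar generates $\{a,aa\}\cup b^+$. No least-valued grammar generates $\{a,aa\}$.

*Proof.* Let $G$ generate one of these languages, and let $s\in\{1,2\}$ be the number of structures in $FL(G)$ with yield $aa$. Then $G$ assigns to $a$ the type $t$ and $s$ types of the form $t/A$ or $A\backslash t$, where each $A$ is itself a type of $a$. If these were all the types of $a$, a shortest of the $s$ types would have $A=t$, and $aaa$ would be in $L(G)$. So $v_a(G)>s+1$.

We obtain a cover by replacing the types of $a$ with $t$ and the corresponding $s$ types among $t/t$ and $t\backslash t$. For the second language the entries of all other letters can also be deleted. $\square$

A grammar is *first-order* if all arguments of its entries are primitive. Such grammars generate all context-free languages (Bar-Hillel, Gaifman & Shamir, 1960). Among minimal grammars, types of higher order are indispensable.

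**Proposition 8.2.**
There is an embeddable regular language which differs in infinitely many strings from the language of every minimal first-order grammar.

*Proof.* Let $\Sigma=\mathbb Z_{512}$, let $Z=\{xyz\in\Sigma^3:x+y+z=0\}$, and let $L=Z^+$. Let $G$ be minimal and first-order. We show that $L(G)\cap\Sigma^{3k}\neq Z^k$ for every $k\ge1$.

Substituting $t$ for all variables gives a cover with one entry for each signature. So $G$ itself has at most one entry for each signature.

Fix a *shape*, that is, a structure with $3k$ leaves whose letters are erased. Joining each head to the heads of its arguments gives a tree on the $3k$ positions. In a member of $FL(G)$ every entry is applied to all its arguments. So the entry used at a position is determined by the shape and the letter there. Hence the set $S$ of strings generated with this shape is defined by conditions on single positions and on pairs of positions adjacent in the tree.

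Suppose that $S\subseteq Z^k$. For the $i$-th triple of positions take its median $\mu_i$ in the tree. After $\mu_i$ is removed, no two positions of the triple lie in the same component. Let two strings of $S$ agree at $\mu_i$, and let $p\ne\mu_i$ be a position of the triple. Copying the letters of the second string into the first on the component of $p$ gives a string of $S$. Within the triple only position $p$ is affected, and the sum must remain $0$. So the two strings agree at $p$.

Thus a string of $S$ is determined by its letters at $\mu_1,\dots,\mu_k$, and $|S|\le512^k$. There are at most $4^{3k-1}\cdot2^{3k-1}<512^k$ shapes, whereas $|Z^k|=512^{2k}$. $\square$

Finally, theorem 7.1 fails without embeddability, even if finitely many strings may be lost.

**Proposition 8.3.**
There is a grammar $G_0$ for which no grammar $G$ of least cardinality has $L(G)\subseteq L(G_0)$ and $FL(G_0)\setminus FL(G)$ finite.

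*Proof.* Let $\Delta=\mathbb Z_{13}^2$. Let $R$ be the set of two-letter strings $(i,j)(i',j')$ with $j+j'=ii'$. Then $|R|=13^3$. Two distinct first letters have at most one common second letter. So $ST\subseteq R$, for $S,T\subseteq\Delta$, implies $|S||T|\le|S|+|T|$.

Let $a,b,\bar a$ be new letters. Let $G_0$ generate exactly the structures $(c_1,(c_2,(\dots)_1)_1)_1$ on the strings of the regular language $Rab^*\bar a$. Suppose that $G$ is as in the statement.

By a *parse* we mean a member of $FL(G)$ together with the types of its substructures, functors included, in one derivation. Substructures of parses that have the same type can be exchanged. So their yields contain equally many letters of $\Delta$, equally many letters $a$, and equally many letters $\bar a$.

Call a type occurring in a parse *initial* if these yields lie in $\Delta^+$, and *final* if they contain both $a$ and $\bar a$. The type $t$ is final. A functor of final type takes an initial argument on its left, and the result is final.

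Define $f$ on types by recursion.

- If $A$ is final and $A=C\backslash A'$ is the type of a functor in some parse, put $f(A)=t\backslash f(A')$. For other final $A$ put $f(A)=t$.
- On types that are not final, let $f$ fix the primitive types, and put $f(A'/C)=f(A')/g(C)$ and $f(C\backslash A')=g(C)\backslash f(A')$. Here $g(C)=t$ if $C$ is initial, and $g(C)=f(C)$ otherwise.

A sentence has only two letters of $\Delta$, so $f$ maps final types into $\{t,\ t\backslash t,\ t\backslash(t\backslash t)\}$.

Let $G'$ consist of the entries $(c,f(A))$ for $(c,A)\in G$, together with $(x,t)$, $(x,t/t)$ and $(x,t\backslash t)$ for $x\in\Delta$. In $G'$ every structure with yield in $\Delta\cup\Delta^2$ has type $t$. By induction, a substructure of type $A$ in a parse has type $f(A)$ in $G'$. So $G'$ is a cover of $G$.

Let $E$ be the set of entries $(x,A/C)$ used in parses, with $x\in\Delta$ and with $A$ and $C$ final. These entries have at most $9|\Delta|$ images in $G'$. Hence $|G'|\le|G|-|E|+12|\Delta|$, and least cardinality gives $|E|\le12\cdot13^2$.

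For each $xy\in R$ choose a parse in $G$ of a member of $FL(G_0)$ whose yield begins with $xy$. It uses entries $(x,t/A)$ and $(y,A/C)$ of $E$, where $A\ne t$. For each $A$, let $S_A$ and $T_A$ be the sets of letters $x$ and $y$ that arise in this way. Exchanging substructures of type $A$ shows that $S_AT_A\subseteq R$. Therefore
$$13^3=|R|\le\sum_A|S_A||T_A|\le\sum_A(|S_A|+|T_A|)\le|E|\le12\cdot13^2,$$
a contradiction. $\square$
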